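# Polyhedral Functions Detect All Duality Gaps in Feasible, Finitely Coupled Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the minimization of $f_1(x_1)+\dots+f_m(x_m)$ subject to $A_1x_1+\dots+A_mx_m=b$, where the $f_i$ are proper lower semi-continuous convex functions on Banach spaces. Suppose that the problem is feasible and has finitely many scalar equations or, more generally, finite singularity degree. We prove that a duality gap can always be traced to a single summand: some $f_i$ already has a gap against a polyhedral function, and this gap can be taken finite if the original one is.

For finitely many equations, it follows that among the classes of summands containing the polyhedral functions there is a largest one for which primal feasibility implies a zero gap. There is also a largest one for which primal and dual feasibility together do so. We characterize the second class by a line segment property of linear images, and show that in finite dimensions it is closed under conjugation. As applications we obtain a finite-dimensional minimax theorem without compactness and a common extension of the zero gap theorems for monotropic, separable and faithfully convex programs. In every infinite-dimensional Banach space the main theorem fails without the assumption on the singularity degree.

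**Keywords:** conjugate duality, duality gap, constraint qualifications, polyhedral functions, facial reduction, minimax theorems.

**AMS Subject Classification:** 90C25, 90C46, 49N15, 49J35, 52A41.

## 1 Introduction

Let $X_1,\dots,X_m,Y$ be real Banach spaces, let $f_i:X_i\to\mathbb R\cup\{+\infty\}$ be proper lower semi-continuous convex functions, let $A_i:X_i\to Y$ be continuous linear maps, and let $b\in Y$. We study the program

$$\alpha=\inf\Big\{\sum_{i=1}^m f_i(x_i)\ \Big|\ \sum_{i=1}^m A_ix_i=b\Big\} \tag{P}$$

and its conjugate dual

$$\beta=\sup_{v\in Y'}\Big\{v(b)-\sum_{i=1}^m f_i^*(A_i^*v)\Big\}. \tag{D}$$

This scheme includes Fenchel–Rockafellar, Lagrange and conic duality. One always has $\beta\le\alpha$, and there is a *duality gap* if $\beta<\alpha$.

General criteria that exclude a gap concern the relative position of all the summands. This is true of the interior-point condition of Attouch and Brézis [1]. It is also true of the epigraph closure condition, which Burachik, Jeyakumar and Wu [5] proved equivalent to duality with dual attainment under all linear perturbations, and of the corresponding criterion without attainment due to Borwein, Burachik and Yao [3]. Such conditions must be verified afresh for each program.

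For certain summands, feasibility is enough. Polyhedral functions are the basic example; see [5, Section 4] and [11]. Others occur in Rockafellar's theorems on faithfully convex programs [13] and monotropic programs [14], and in Tseng's theorem on separable constraints [17]. Bertsekas [2] showed that several types of summands can be combined, using closedness of sums of $\varepsilon$-subdifferentials. These results raise two questions. Can summands that are harmless separately create a gap together? Which summands make a constraint qualification unnecessary?

We answer both questions for finite-dimensional $Y$. Theorem 3.1 shows that any gap in a feasible program is witnessed by one summand and a polyhedral function of a simple form. The theorem also covers infinite-dimensional $Y$ under finite singularity degree. It yields two maximal classes of summands (Corollary 3.1). Section 4 describes them geometrically and recovers the zero gap theorems just mentioned. It also shows that the summands in those theorems can be combined with norms, relative entropies, arbitrary closed convex constraints in two variables and many others, without ever producing a finite gap. Section 5 shows that the finiteness assumption cannot be removed.

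The necessity statements concern classes of programs: a summand outside our classes produces a gap in some program, though not in every program containing it. Apart from Theorem 3.1(iii), our duality results concern optimal values and do not assert attainment.

The proof uses the facial reduction of Borwein and Wolkowicz [4]. Scott [15] recently used facial reduction to obtain an exact *modified* Fenchel dual. Here the dual is left unchanged, and each reduction step is undone by letting a multiplier tend to infinity, a device familiar from special cases such as [13]. The closest geometric precedent is the class of closed convex sets without flat asymptotes, studied by Klee [7] and by Martínez-Legaz, Noll and Sosa [9]. Our class of sets is larger and contains, for instance, the epigraph of the exponential. Ernst and Volle [6] solve a different problem, in which the objective or the feasible set is fixed and the remaining convex data are arbitrary. Programs over a single cone are treated in [19].

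## 2 Preliminaries: Singularity Degree and Polyhedral Tests

The dual of a Banach space $X$ is $X'$, and $\Gamma(X)$ is the set of proper lower semi-continuous convex functions on $X$. We write $f^*$, $\operatorname{dom}f$ and $\operatorname{Epi}f$ for the conjugate, domain and epigraph of $f$. The indicator and support functions of $C$ are $\delta_C$ and $\sigma_C$, and $s^+=\max\{s,0\}$. A function in $\Gamma(X)$ is **polyhedral** if its epigraph is a finite intersection of closed half-spaces.

A point is **feasible** for (P) if it satisfies the constraint and has finite objective value. A functional is feasible for (D) if it has finite dual objective value. We use three standard facts about a feasible program (P). Put

$$Z=\operatorname{cone}\Big(\sum_i A_i(\operatorname{dom}f_i)-b\Big).$$

* **(F1)** If $Z$ is a closed linear subspace, then $\alpha=\beta$ and the supremum in (D) is attained ([1], [18, Theorem 2.7.1]). A supremum equal to $-\infty$ counts as attained.
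* **(F2)** If $\dim Y<\infty$, then $\beta$ is the smallest limit of $\sum_i f_i(x_i^n)$ along sequences with $\sum_iA_ix_i^n\to b$. Indeed, $\beta$ is the biconjugate of the convex value function at $b$. This equals the lower semi-continuous hull there, because $\alpha<+\infty$.
* **(F3)** If $\dim Y<\infty$ and all $f_i$ are polyhedral, then $\alpha=\beta$ with dual attainment, by linear programming duality.

Call $v_1,\dots,v_k\in Y'$ a **reducing sequence** if, with $Z_0=Z$ and $Z_j=Z_{j-1}\cap\ker v_j$, each $v_j$ is nonpositive on $Z_{j-1}$ and $Z_k$ is a closed linear subspace. Adapting the terminology of [16], we say that (P) has **finite singularity degree** if such a sequence exists. The case $k=0$ is the hypothesis of (F1).

**Lemma 2.1** *Let (P) be feasible. If $Z$ contains a closed subspace $N$ of finite codimension in $\operatorname{span}Z$, then (P) has finite singularity degree. In particular, this holds if $\dim Y<\infty$.*

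**Proof.** Suppose that $Z_j\supset N$ is not a subspace. Its image in the finite-dimensional space $(\operatorname{span}Z)/N$ is a convex cone that is not a subspace. Hence some linear functional is nonpositive, and not identically zero, on that image. Pull it back and extend it by the Hahn–Banach theorem to $v_{j+1}\in Y'$. Then $Z_{j+1}\supset N$, and $(\operatorname{span}Z_{j+1})/N$ has smaller dimension than $(\operatorname{span}Z_j)/N$. The process ends with a subspace that is a finite-dimensional extension of $N$, and is therefore closed. □

Let $f\in\Gamma(X)$ and $\bar x\in\operatorname{dom}f$, and let $B:X\to\mathbb R^j$ be continuous and linear. For $u\in X'$, the **linear test** of $f$ at $\bar x$ is the primal–dual pair

$$\inf_{Bx=B\bar x}\{f(x)-u(x)\},\qquad \sup_{\lambda\in\mathbb R^j}\ \inf_{x\in X}\{f(x)-u(x)-\lambda\cdot B(x-\bar x)\}.$$

For $\bar u\in\operatorname{dom}f^*$ and a continuous affine function $\ell$, the **hinge test** of $f$ at $(\bar x,\bar u)$ is the pair

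$$\inf_{Bx=B\bar x}\{f(x)-\bar u(x)+\ell(x)^+\},\qquad \sup_{\substack{\lambda\in\mathbb R^j\\ 0\le t\le1}}\ \inf_{x\in X}\{f(x)-\bar u(x)+t\ell(x)-\lambda\cdot B(x-\bar x)\}.$$

Both values of a hinge test are finite. Introducing scalar variables for $u(x)$, or for $\bar u(x)$ and $\ell(x)$, turns each test into a pair (P), (D) with $\dim Y<\infty$, whose summands are $f$ and a polyhedral function. By (F2), the dual value of a test is the smallest limit of its primal objective along sequences with $Bx_n\to B\bar x$.

**Definition 2.1** A function $f\in\Gamma(X)$ is **gap-free** if none of its linear tests has a gap. It is **weakly gap-free** if none of its hinge tests has a gap. A nonempty closed convex set has either property if its indicator function does.

Both properties are preserved by invertible affine changes of variable and by adding continuous affine functions. Polyhedral functions have both, by (F3).

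**Lemma 2.2** *Let $\zeta:[0,1]\to\mathbb R\cup\{+\infty\}$ be convex and bounded below, with $\zeta(0)$ finite. Suppose that $\inf_t\{\zeta(t)+R(1-t)\}\le0$ for every $R>0$. Then $\zeta(t)\le(1-t)\zeta(0)$ for $0\le t<1$.*

**Proof.** Choose $t_R$ with $\zeta(t_R)+R(1-t_R)\le1/R$. Then $\zeta(t_R)\le1/R$, and $t_R\to1$ as $R\to\infty$ because $\zeta$ is bounded below. For $t<t_R$, convexity gives $\zeta(t)\le(1-t/t_R)\zeta(0)+1/R$. Let $R\to\infty$. □

## 3 Localization of Duality Gaps

We first express the two tests as statements about conjugates.

**Lemma 3.1** *Let $f\in\Gamma(X)$ with $0\in\operatorname{dom}f$, and let $B:X\to\mathbb R^j$ be continuous and linear. Put $M=\ker B$ and*

$$h(u)=\inf_{\lambda\in\mathbb R^j}f^*(u+B^*\lambda).$$

(i) *If no linear test at $0$ with the map $B$ has a gap, then $h=(f+\delta_M)^*$.*

(ii) *If $\bar u\in\operatorname{dom}f^*$ and no hinge test at $(0,\bar u)$ with the map $B$ has a gap, then for $u\in\operatorname{dom}(f+\delta_M)^*$ and $0\le t<1$,*

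$$h\big((1-t)\bar u+tu\big)\le(1-t)f^*(\bar u)+t\,(f+\delta_M)^*(u).$$

**Proof.** The two values of a linear test are $-(f+\delta_M)^*(u)$ and $-h(u)$, which gives (i).

For (ii), put $a=(f+\delta_M)^*(u)$, $c=f^*(\bar u)$ and

$$\zeta(t)=h\big((1-t)\bar u+tu\big)-(1-t)c-ta .$$

Since $h$ is convex and $h\ge-f(0)$, the function $\zeta$ is convex and bounded below. Also $\zeta(0)\le0$.

For $R>0$, take the hinge test with $\ell=\bar u-u+a-c+R$. On $M$ we have

$$f-\bar u+\ell^+\ \ge\ f-u+a-c+R\ \ge\ R-c.$$

The dual value of the test is

$$\sup_{0\le t\le1}\big\{-h\big((1-t)\bar u+tu\big)+t(a-c+R)\big\}=\sup_{0\le t\le1}\{-\zeta(t)+tR\}-c .$$

As there is no gap, $\inf_t\{\zeta(t)+R(1-t)\}\le0$. By Lemma 2.2, $\zeta\le0$ on $[0,1)$. □

**Theorem 3.1** ***(Localization of Duality Gaps)*** *Let $\bar x=(\bar x_1,\dots,\bar x_m)$ be feasible for (P), and let $v_1,\dots,v_k$ be a reducing sequence. For $1\le i\le m$ and $1\le j\le k$ put*

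$$B_{ij}x=\big(v_1(A_ix),\dots,v_j(A_ix)\big).$$

(i) *If $\beta<\alpha$, then for some $i,j$ a linear test of $f_i$ at $\bar x_i$ with the map $B_{ij}$ has a gap.*

(ii) *If $\beta<\alpha$ and $\bar v$ is feasible for (D), then for some $i,j$ a hinge test of $f_i$ at $(\bar x_i,A_i^*\bar v)$ with the map $B_{ij}$ has a gap.*

(iii) *If all the linear tests in (i) have no gap and their dual values are attained, then $\alpha=\beta$ with dual attainment. The same holds after adding arbitrary continuous linear functionals to the $f_i$.*

**Proof.** After a translation we may assume that $\bar x=0$ and $b=0$. Put $f_{i0}=f_i$ and $f_{ij}=f_i+\delta_{\ker B_{ij}}$, and define

$$q_j(v)=\sum_i f_{ij}^*(A_i^*v),\qquad 0\le j\le k.$$

Thus $\beta=-\inf q_0$. Each $f_{ij}^*$ is bounded below by $-f_i(0)$.

*Step 1: the reduction acts on each summand separately.* We claim that

$$Z_j=\operatorname{cone}\Big(\sum_iA_i(\operatorname{dom}f_{ij})\Big). \tag{3.1}$$

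This is clear for $j=0$. Assume it for $j-1$. All the domains contain $0$, so $A_i(\operatorname{dom}f_{i,j-1})\subset Z_{j-1}$. Hence

$$A_i^*v_j\le0\quad\text{on }\operatorname{dom}f_{i,j-1}. \tag{3.2}$$

For $x_i\in\operatorname{dom}f_{i,j-1}$, the sum $\sum_iv_j(A_ix_i)$ therefore vanishes exactly when all its terms vanish. This proves (3.1) for $j$.

The same induction shows that every feasible point of (P) satisfies $B_{ik}x_i=0$ for all $i$. Replacing each $f_i$ by $f_{ik}$ thus leaves $\alpha$ unchanged. By (3.1) and (F1),

$$\alpha=-\min q_k. \tag{3.3}$$

*Step 2: one multiplier serves all summands.* Fix $1\le j\le k$. By (3.2), for each $u\in X_i'$ the function

$$s\mapsto f_{i,j-1}^*(u+sA_i^*v_j)$$

is nonincreasing. We have $f_{i,j-1}\ge f_i$, and $A_i^*v_1,\dots,A_i^*v_{j-1}$ vanish on $\operatorname{dom}f_{i,j-1}$. Consequently, for $\lambda\in\mathbb R^j$,

$$f_{i,j-1}^*(u+sA_i^*v_j)\le f_i^*(u+B_{ij}^*\lambda)\qquad\text{whenever }s\ge\lambda_j. \tag{3.4}$$

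Put $h_{ij}(u)=\inf_\lambda f_i^*(u+B_{ij}^*\lambda)$. Letting $s\to\infty$ in (3.4) and summing over $i$, we obtain for every $v\in Y'$

$$\inf q_{j-1}\le\lim_{s\to\infty}q_{j-1}(v+sv_j)\le\sum_ih_{ij}(A_i^*v). \tag{3.5}$$

*Step 3: conclusion.* Suppose that none of the tests in (i) has a gap. By Lemma 3.1(i), the right side of (3.5) equals $q_j(v)$. Hence $\inf q_{j-1}\le\inf q_j$ for every $j$, and (3.3) gives $\beta\ge\alpha$. This proves (i).

Suppose that none of the tests in (ii) has a gap, and let $q_j(v)<\infty$. Apply (3.5) at $(1-t)\bar v+tv$, and then Lemma 3.1(ii) to each $f_i$. This gives

$$\inf q_{j-1}\le(1-t)q_0(\bar v)+tq_j(v),\qquad 0\le t<1.$$

Since $q_0(\bar v)$ is finite, we may let $t\to1$. Again $\inf q_{j-1}\le\inf q_j$ for every $j$, so $\beta\ge\alpha$. This proves (ii).

Under the hypothesis of (iii), for each $v$ and $i$ there is $\lambda^i\in\mathbb R^j$ with $f_i^*(A_i^*v+B_{ij}^*\lambda^i)=f_{ij}^*(A_i^*v)$. By (3.4), $q_{j-1}(v+sv_j)\le q_j(v)$ for $s=\max_i\lambda^i_j$. Starting from a minimizer in (3.3), we reach in $k$ steps a point at which $q_0\le-\alpha$. Finally, linear perturbations change neither $Z$ nor the collection of linear tests. □

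**Remark 3.1** Suppose that the closure of $\operatorname{cone}(A_i(\operatorname{dom}f_i-\bar x_i))$ is a subspace. By (3.2) and induction, all the $B_{ij}$ are then constant on $\operatorname{dom}f_i$. The equations in the tests are redundant, and $f_i$ passes them with attainment; for the hinge tests use (F1). So only the remaining summands need testing.

For example, consider $\inf\{f(x)+g(Ax)\}$, where $g$ is polyhedral and $\operatorname{cone}(A(\operatorname{dom}f)-y)$ is a closed subspace for some $y\in A(\operatorname{dom}f)\cap\operatorname{dom}g$. Lemma 2.1 applies, with $N$ the lineality space of $\operatorname{dom}g$. Part (iii) and [5, Theorem 3.2] then give the epigraph closure condition. This recovers [5, Theorem 4.2].

**Corollary 3.1** ***(The Largest Qualification-Free Classes)*** *Let $\mathcal F$ be a class of proper lower semi-continuous convex functions on Banach spaces that contains the polyhedral functions. Consider all programs (P) with summands in $\mathcal F$ and $\dim Y<\infty$.*

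(i) *Feasibility of (P) always implies $\alpha=\beta$ if and only if every member of $\mathcal F$ is gap-free.*

(ii) *Feasibility of both (P) and (D) always implies $\alpha=\beta$ if and only if every member of $\mathcal F$ is weakly gap-free.*

*In particular, every gap-free function is weakly gap-free.*

**Proof.** Sufficiency follows from Lemma 2.1 and Theorem 3.1. Necessity holds because the tests are programs of the stated kind. For the last assertion, apply (i) and then (ii) to the class of all gap-free functions. □

**Corollary 3.2** ***(Fenchel–Rockafellar Duality)*** *Let $f\in\Gamma(X)$ and $g\in\Gamma(\mathbb R^d)$, and let $A:X\to\mathbb R^d$ be continuous and linear with $A(\operatorname{dom}f)\cap\operatorname{dom}g\ne\emptyset$. If $f$ and $g$ are gap-free, then*

$$\inf_{x\in X}\{f(x)+g(Ax)+x^*(x)\}=\sup_{v\in\mathbb R^d}\{-f^*(A^*v-x^*)-g^*(-v)\}\qquad\forall x^*\in X'.$$

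*If they are weakly gap-free, the equality holds for every $x^*$ for which the right side is not $-\infty$.*

**Proof.** Apply Corollary 3.1 to the summands $f+x^*$ and $g$, with the constraint $Ax-y=0$. □

**Corollary 3.3** ***(Sums and Conjugates)*** *Let all spaces be finite-dimensional.*

(i) *If $f_1,\dots,f_m$ are gap-free and $T_1,\dots,T_m$ are affine maps, then $\sum_if_i\circ T_i$ is gap-free whenever it is proper.*

(ii) *A function $f\in\Gamma(\mathbb R^n)$ is weakly gap-free if and only if $f^*$ is.*

**Proof.** (i) Write a linear test of the sum as the minimization of $\sum_if_i(x_i)-u(x)$ subject to $x_i=T_ix$ and $Bx=B\bar x$. This program has no gap, by Corollary 3.1. It has the same primal value as the test, and by (F2) its dual value is no larger than that of the test.

(ii) We claim that $f$ is weakly gap-free if and only if, for every polyhedral $p$,

$$\inf_x\{f(x)+p(x)\}+\inf_u\{f^*(u)+p^*(-u)\}=0 \tag{3.6}$$

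whenever neither infimum is $+\infty$.

Necessity follows from Corollary 3.2. Conversely, given a hinge test, put $M=\{x\mid Bx=B\bar x\}$ and $p=\delta_M-\bar u+\ell^+$. The two expressions in braces are finite at $\bar x$ and $\bar u$, respectively. Since $Bx_n\to B\bar x$ if and only if $\operatorname{dist}(x_n,M)\to0$, (F2) shows that the Fenchel dual value for $f+p$ is the dual value of the test. This proves the claim.

Condition (3.6) is symmetric in $f$ and $f^*$, because conjugates of polyhedral functions are polyhedral. □

## 4 Gap-Free Functions and Convex Programs

Say that a convex set $S\subset\mathbb R^j$ has the **segment property** if

$$(1-t)y_0+ty_1\in S\qquad\text{whenever } y_0\in S,\ y_1\in\operatorname{cl}S,\ 0\le t<1.$$

The classical line segment principle [12, Theorem 6.1] gives this conclusion when $y_0\in\operatorname{ri}S$. Closed convex sets, relatively open convex sets and intervals have the segment property.

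**Theorem 4.1** ***(Geometric Characterization)*** *A function $f\in\Gamma(X)$ is weakly gap-free if and only if, for every $\bar u\in\operatorname{dom}f^*$ and every continuous linear $B:X\to\mathbb R^j$, the set*

$$E=\{(Bx,r)\mid r>f(x)-\bar u(x)\}$$

*has the segment property.*

**Proof.** Put $F=f-\bar u$, which is bounded below.

[$\Longrightarrow$] Let $(y_0,r_0)\in E$ and $(y_1,r_1)\in\operatorname{cl}E$, and write $(y_t,r_t)=(1-t)(y_0,r_0)+t(y_1,r_1)$. The function

$$\zeta(t)=\inf\{F(x)\mid Bx=y_t\}-r_t$$

is convex and bounded below on $[0,1]$, and $\zeta(0)<0$. For $R>0$, consider the minimization of

$$F(x)+\big[R(1-t)-r_t+\delta_{[0,1]}(t)\big]\quad\text{subject to}\quad Bx-t(y_1-y_0)=y_0 .$$

Both summands are weakly gap-free. The program is feasible with $t=0$, and the zero multiplier is dual feasible. Taking $t=1$ in (F2) shows that the dual value is at most $0$. Corollary 3.1(ii) now gives $\inf_t\{\zeta(t)+R(1-t)\}\le0$. By Lemma 2.2, $\zeta(t)<0$ for $t<1$, which means that $(y_t,r_t)\in E$.

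[$\Longleftarrow$] Take a hinge test with dual value $\beta$, and put $\bar y=B\bar x$. Choose $x_n$ with $Bx_n\to\bar y$ and $F(x_n)+\ell(x_n)^+\to\beta$. Passing to a subsequence, we may assume that $F(x_n)\to\rho\in\mathbb R$ and $\ell(x_n)\to\sigma\in[-\infty,\infty)$. Then $\beta=\rho+\sigma^+$. By hypothesis, both $E$ and

$$E'=\{(Bx,\ell(x),r)\mid r>F(x)\}$$

have the segment property.

If $\sigma$ is finite, then $(\bar y,\sigma,\rho)\in\operatorname{cl}E'$. Approach this point along the segment from $(\bar y,\ell(\bar x),F(\bar x)+1)\in E'$. This shows that the primal value is at most $\rho+\sigma^+$.

If $\sigma=-\infty$, fix $\varepsilon>0$. Since $(\bar y,\rho)\in\operatorname{cl}E$, the segment property of $E$ gives $x'$ with $Bx'=\bar y$ and $F(x')<\rho+\varepsilon$. The sequence $(Bx_n,\ell(x_n),F(x_n)+1)$ shows that $(0,-1,0)$ is a recession direction of $\operatorname{cl}E'$. Hence the half-line

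$$\{(\bar y,s,\rho+\varepsilon)\mid s\le\ell(x')\}$$

lies in $\operatorname{cl}E'$. Its endpoint lies in $E'$, so the whole half-line does. Taking $s\le0$ shows that the primal value is at most $\rho+\varepsilon=\beta+\varepsilon$. □

**Theorem 4.2** ***(Gap-Free Sets)*** *For a nonempty closed convex set $C\subset X$ the following statements are equivalent.*

(i) *$C$ is gap-free.*

(ii) *$C$ is weakly gap-free.*

(iii) *$B(C)$ has the segment property for every continuous linear $B:X\to\mathbb R^j$.*

*If they fail, then some hinge test of $\delta_C$ with $\bar u=0$ has positive primal value and dual value $0$.*

**Proof.** The implication (i) $\Rightarrow$ (ii) is in Corollary 3.1. For (ii) $\Rightarrow$ (iii), apply Theorem 4.1 with $\bar u=0$, where $E=B(C)\times(0,\infty)$.

Suppose that (i) fails. Then there are $\bar x\in C$, $B$, $u$, a real number $\gamma$ and points $x_n\in C$ such that

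$$Bx_n\to B\bar x,\qquad -u(x_n)\le\gamma<\inf\{-u(x)\mid x\in C,\ Bx=B\bar x\}.$$

The choice $\ell=-u-\gamma$ proves the last assertion. Moving each $x_n$ towards $\bar x$, we may also assume that $-u(x_n)=\gamma$. Then $(B\bar x,\gamma)$ lies in the closure of $(B,-u)(C)$. The segment joining $(B\bar x,-u(\bar x))$ to this point leaves $(B,-u)(C)$ before its end, so (iii) fails. □

In $\mathbb R^n$, the points of $\operatorname{cl}B(C)\setminus B(C)$ correspond to *flat asymptotes*, that is, to affine subspaces disjoint from $C$ but at distance zero from it. Thus $C$ is gap-free exactly when no asymptote lies strictly between two of its translates, one meeting $C$ and the other an asymptote.

For the rest of this section all spaces are finite-dimensional. Let $\mathcal E$ be the class of proper lower semi-continuous convex functions whose epigraphs are gap-free. Every $h\in\mathcal E$ is gap-free, since a linear test of $h$ can be written as a linear test of $\operatorname{Epi}h$.

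**Proposition 4.1**

(i) *A function $f\in\Gamma(\mathbb R^n)$ is gap-free if $\operatorname{dom}f$ is relatively open or if $f^*$ is finite everywhere. In particular, nonempty compact convex sets are gap-free.*

(ii) *A nonempty closed convex set $C$ is gap-free if $\dim C\le2$, or if every half-line in its relative boundary extends to a line in $C$.*

(iii) *$\mathcal E$ contains the polyhedral functions and all of $\Gamma(\mathbb R)$. It contains every $h\in\Gamma(\mathbb R^n)$ with open domain that is affine on a whole line whenever it is affine on a half of that line. This includes the members of $\Gamma(\mathbb R^n)$ that have open domain and are strictly convex or real analytic there.*

(iv) *Let $h_1,\dots,h_q,\psi\in\mathcal E$, with $\psi$ nondecreasing in each variable. Put $h=\psi(h_1,\dots,h_q)$ on $\bigcap_j\operatorname{dom}h_j$ and $h=+\infty$ elsewhere. If $h$ is proper and lower semi-continuous, then $h\in\mathcal E$. Finite sums, finite maxima and affine substitutions preserve $\mathcal E$ whenever the result is proper.*

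(v) *A closed convex cone is gap-free if and only if it is polyhedral.*

**Proof.** (i) In every linear test, the primal or the dual relative interior condition of Fenchel's theorem [12, Theorem 31.1] holds.

(ii) We verify Theorem 4.2(iii). If $\dim C\le2$, then $B(C)$ is closed or has dimension at most one.

In the second case, suppose that $B(C)$ is not relatively open. Since $B(\operatorname{ri}C)=\operatorname{ri}B(C)$, some nonempty fibre $C\cap B^{-1}(y)$ lies in the relative boundary of $C$. Every recession direction of $C$ in $\ker B$ therefore belongs to the lineality space of $C$. By [12, Theorem 9.1], this implies that $B(C)$ is closed.

(iii) Use (F3) and (ii), noting that when $\operatorname{dom}h$ is open, the boundary of $\operatorname{Epi}h$ is the graph of $h$. If $h$ is analytic and is affine on a half-line, then it is affine on the open interval in which the whole line meets $\operatorname{dom}h$. By lower semi-continuity this interval has no finite endpoint.

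(iv) The set $\{(x,s,r)\mid h_j(x)\le s_j\ \forall j,\ \psi(s)\le r\}$ is gap-free by Corollary 3.3(i). Every linear image of $\operatorname{Epi}h$ is a linear image of this set, so Theorem 4.2 applies. Sums and maxima correspond to polyhedral $\psi$. Affine substitutions are covered by Corollary 3.3(i).

(v) For a cone containing $0$, the segment property is equivalent to closedness. By Mirkil's theorem [10], a closed convex cone all of whose linear images are closed is polyhedral. The converse is (F3). □

By Corollary 3.3(ii), the conjugates of all the gap-free functions above are weakly gap-free. Among them are:

* all proper lower semi-continuous sublinear functions of two variables, such as the closures of $x\log(x/y)$ and $-\sqrt{xy}$ on the positive quadrant;
* the closure of $\|x\|^2/y$ on $\{y>0\}$, which is the support function of a paraboloid;
* $-(\det U)^{1/n}$ on the positive semidefinite $n\times n$ matrices, which is the support function of $\{-W\mid W\succ0,\ -\log\det W\le n\log n\}$.

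Corollary 3.1(ii) applies to every combination of these functions and the gap-free functions in Proposition 4.1.

**Remark 4.1** The two classes differ. The function $-\sqrt{xy}$ is weakly gap-free, but its linear test with $u=0$ and the equation $x=0$ has values $0$ and $-\infty$. Also, the hinge cannot be omitted from Theorem 3.1(ii). The circular cone in $\mathbb R^3$ has no *finite* gap in any linear test (see [19]), yet it fails a hinge test by Proposition 4.1(v) and Theorem 4.2.

**Corollary 4.1** ***(Minimax Theorem)*** *Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^d$ be gap-free sets, and let $K(x,v)=\langle v,Ax\rangle+\langle c,x\rangle+\langle e,v\rangle$. Then*

$$\inf_{x\in C}\sup_{v\in D}K(x,v)=\sup_{v\in D}\inf_{x\in C}K(x,v)$$

*whenever both sides are finite. Conversely, a nonempty closed convex set $C$ is gap-free if this conclusion holds for all polyhedra $D$ and all such $K$.*

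**Proof.** By Corollary 3.3(ii), $g=\sigma_D(\cdot+e)$ is weakly gap-free. Apply Corollary 3.2 with $f=\delta_C$ and $x^*=c$. Conversely, every hinge test of $\delta_C$ is a game of this form with $D=\mathbb R^j\times[0,1]$, so Theorem 4.2 applies. □

**Corollary 4.2** ***(Duality for Convex Programs)*** *Let $f\in\Gamma(\mathbb R^n)$ be gap-free and let $h_1,\dots,h_q\in\mathcal E$. Put $Q=\operatorname{dom}f\cap\bigcap_j\operatorname{dom}h_j$. If some $\bar x\in Q$ satisfies $h_j(\bar x)\le0$ for all $j$, then*

$$\inf\{f(x)\mid h_j(x)\le0\ \ \forall j\}=\sup_{\lambda\ge0}\ \inf_{x\in Q}\Big\{f(x)+\sum_j\lambda_jh_j(x)\Big\}.$$

*Conversely, let $h\in\Gamma(\mathbb R^n)\setminus\mathcal E$. Then some program with a linear objective, finitely many affine constraints and the single further constraint $h(x)-r\le0$ has a finite positive Lagrange duality gap.*

**Proof.** The function $(x,y)\mapsto f(x)+\sum_j\delta_{\operatorname{Epi}h_j}(x,y_j)$ is gap-free by Corollary 3.3(i). The two sides of the equality are the values of its linear test at $(\bar x,0)$ with $u=0$ and $B(x,y)=y$.

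For the converse, take the hinge test of $\operatorname{Epi}h$ given by the last assertion of Theorem 4.2, and write it as

$$\inf\{s\mid s\ge0,\ s\ge\ell(x,r),\ B(x,r)=\bar y,\ h(x)-r\le0\}.$$

Its value is finite and positive. Its Lagrange dual value is at least $0$, because of the constraint $s\ge0$. That value is also at most the dual value of the test, which is $0$. □

By Proposition 4.1, $\mathcal E$ contains all separable members of $\Gamma(\mathbb R^n)$ and all finite faithfully convex functions. Corollary 4.2 therefore contains the zero gap theorems for feasible monotropic programs [14], separable programs [17] and faithfully convex programs on $\mathbb R^n$ [13]. The last class includes convex polynomial programs and geometric programs in convex form. The corollary allows all these kinds of constraints to be mixed and nested.

We can also determine which scalar functions retain their good behaviour when applied to matrices.

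**Corollary 4.3** ***(Trace Functions)*** *Let $\psi\in\Gamma(\mathbb R)$ and $n\ge2$. The function $f(U)=\operatorname{tr}\psi(U)$ on the real symmetric $n\times n$ matrices is weakly gap-free if and only if $\operatorname{dom}\psi$ or $\operatorname{dom}\psi^*$ is relatively open.*

**Proof.** By [8], $f$ is proper, lower semi-continuous and convex, and $f^*=\operatorname{tr}\psi^*$. Sufficiency follows from Proposition 4.1(i) and Corollary 3.3(ii).

Suppose that neither domain is relatively open. Then both contain a finite endpoint. Since $\operatorname{dom}\psi^*\ne\mathbb R$, the interval $\operatorname{dom}\psi$ is unbounded. After a reflection, a translation and the addition of a linear function, we may assume that $\operatorname{dom}\psi=[0,\infty)$ and $\operatorname{dom}\psi^*=(-\infty,0]$. Then $\psi$ is nonincreasing and bounded below on $[0,\infty)$. So $\operatorname{dom}f$ is the positive semidefinite cone, and $|f|\le\kappa$ there for some $\kappa$.

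Take the hinge test with $\bar u=0$, the equation $U_{11}=0$, and $\ell(U)=U_{12}+R$, where $R>2\kappa$. Feasible matrices have $U_{12}=0$, so the primal value is at least $R-\kappa$. The matrices $z_\varepsilon z_\varepsilon^T$ with $z_\varepsilon=(\varepsilon,-R/\varepsilon,0,\dots,0)$ and $\varepsilon\downarrow0$ show that the dual value is at most $\kappa$. □

## 5 Duality Gaps of Infinite Singularity Degree

Without a finite reducing sequence, Theorem 3.1 fails. This is so even if the tests may use all closed affine subspaces.

**Theorem 5.1** *In every infinite-dimensional Banach space $X$ there are $f,g\in\Gamma(X)$ with the following properties.*

(i) *For $h\in\{f,g\}$, every $u\in X'$ and every closed affine subspace $M$ meeting $\operatorname{dom}h$,*

$$\inf_M(h-u)=\sup_a\,\inf_X(h-u+a),$$

*where $a$ ranges over the continuous affine functions vanishing on $M$. In particular, $f$ and $g$ are gap-free.*

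(ii) $\displaystyle\min_X(f+g)=2$ *and* $\displaystyle\max_{u\in X'}\{-f^*(u)-g^*(-u)\}=0$.

**Proof.** Choose a biorthogonal sequence $(e_j,e_j^*)$ in $X\times X'$ with $\|e_j^*\|\le2^{-j}$. The operator $T_0x=(e_j^*(x))_j$ from $X$ to $\ell^2$ is compact and has infinite rank. Hence the range of $T_0^*$ is not norm closed. Take $z^*$ in its norm closure but outside the range itself. Then $z^*$ vanishes on $\ker T_0$.

Put $H=\ell^2\times\mathbb R$ and $T=(T_0,z^*):X\to H$. The adjoint $T^*$ is injective. Indeed, $T_0^*w+\tau z^*=0$ forces $\tau=0$, and evaluation at the $e_j$ then gives $w=0$.

For $y\in\ell^2$ define

$$\omega(y)=\sup_{s\ge1}\Big\{-\sum_{j\ge1}2^{-j}s^{1/j}y_j\Big\}.$$

This function is lower semi-continuous and sublinear, with $\omega(0)=0$. If $y_j$ is the first nonzero coordinate of $y$, the expression in braces differs from $-2^{-j}y_js^{1/j}$ by at most $\|y\|s^{1/(j+1)}$. So $\omega(y)$ is finite exactly when $y_j>0$. Set

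$$\Phi(y,\tau)=\omega(y)+\|y\|^2+(\tau-1)^2,\qquad \Psi(y,\tau)=\Phi(-y,\tau),$$

and let $f=\Phi\circ T$ and $g=\Psi\circ T$. On the subspace $H_j=\{y_1=\dots=y_{j-1}=0\}$, the restriction of $\Phi$ is finite, and hence continuous, on the open half-space $\{y_j>0\}$.

(ii) The sum $f+g$ is finite exactly on $\ker T_0=\ker T$, where it equals $2$.

The functions $\Phi$ and $\Psi$ are continuous at $Te_1$ and $-Te_1$, respectively. By the conjugate chain rule and the injectivity of $T^*$, both $f^*$ and $g^*$ equal $+\infty$ outside the range of $T^*$, and

$$f^*(T^*w)=\Phi^*(w),\qquad g^*(T^*w)=\Psi^*(w).$$

The dual value is therefore

$$\sup_{w\in H}\{-\Phi^*(w)-\Psi^*(-w)\}\le\Phi(0,1)+\Psi(0,1)=0 .$$

Let $w_0(y,\tau)=-\sum_j2^{-j}y_j$. Then $\Phi\ge w_0$ and $\Psi\ge-w_0$, so the value $0$ is attained at $w_0$.

(i) By symmetry it suffices to treat $f$. We may assume that $\mu=\inf_M(f-u)$ is finite. We first find a closed subspace $L\supset T(M)$ of $H$ and $w\in H$ such that

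$$\mu=\inf_M(T^*w-u)-(\Phi+\delta_L)^*(w). \tag{5.1}$$

If $T_0$ vanishes on $M$, then so does $T$, and we take $L=\{0\}$ and $w=0$.

Otherwise, let $j$ be the first index for which $e_j^*$ does not vanish identically on $M$, and take $L=H_j$. Some point of $M$ has $e_j^*>0$. This is clear if $e_j^*$ is nonconstant on $M$. If it is constant, the constant is positive because $M$ meets $\operatorname{dom}f$. Thus $\Phi|_L$ is continuous at a point of $T(M)$, and Fenchel–Rockafellar duality on $T^{-1}(L)$ gives (5.1).

Since $\Phi$ is strongly convex, $\Phi^*$ is finite and continuous on $H$. Fenchel duality applied to the conjugates gives

$$(\Phi+\delta_L)^*(w)=\inf_{z\in L^\perp}\Phi^*(w+z).$$

Given $\varepsilon>0$, choose $w'\in w+L^\perp$ with $\Phi^*(w')\le(\Phi+\delta_L)^*(w)+\varepsilon$. On $M$, the functional $T^*w'-u$ agrees with $T^*w-u$. By (5.1) it is bounded below there, so it equals a constant $c$ on $M$. The affine function $a=c-T^*w'+u$ vanishes on $M$, and

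$$f-u+a=f-T^*w'+c\ \ge\ c-\Phi^*(w')\ \ge\ \mu-\varepsilon\quad\text{on }X.$$

This proves (i). □

Together, Corollary 3.2 and Theorem 5.1 show that property (i), for two functions in $\Gamma(X)$ whose domains meet, always implies a zero Fenchel duality gap between them if and only if $X$ is finite-dimensional.
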